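# A Short Proof of the Fidelity Bounds for Stable Nonlinear Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tobenkin, Manchester and Megretski gave two convex upper bounds on the simulation error of implicit state-space models that satisfy a convex stability constraint. Their main theorem orders the bounds, shows that their optimal values are finite, and shows that these values vanish on data generated by a model in the class. We reprove it from one identity: the difference between the expressions maximized in the two bounds is an explicit sum of squares. No storage function is needed, and the comparison of the two bounds uses neither stability nor invertibility. The same identity gives the linearized version of the theorem. We also show that, for continuously differentiable models satisfying the constraint with a positive margin, both bounds are finite at every feasible point.

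## I. Introduction

A model identified from data is usually judged by its simulation error, the mismatch between the recorded output and the output of the model run in open loop. For models with feedback this criterion is nonconvex, and a good one-step predictor may even be unstable [1].

One response, begun in [2], [3], is to write the dynamics implicitly and minimize a convex upper bound over a convex set of stable models. The *robust identification error* (RIE) $\hat J_V$ was introduced for state-space models in [4], where a dissipation argument shows that it bounds the simulation error $J_{se}$. The framework was developed further in [5], [6]. Tobenkin, Manchester and Megretski [7] then placed a Lagrangian bound $\hat J_L$ between the two. Their main theorem [7, Th. 4] states that

$$J_{se}\le \hat J_L\le \hat J_V$$

on the stable model class. It also states that the optimal value of $\hat J_V$ is finite, and that all three optimal values are zero when the data come from a model in the class.

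Most of the proof in [7] concerns the inequality $\hat J_L\le\hat J_V$. It introduces a nonlinear storage function, forms a third bound from suprema over pairs of consecutive states, identifies that bound with the RIE by partial maximization, and telescopes. Two terminal terms are left over. One is discarded using positivity of the storage function, which comes from stability. The other is removed by inverting the model equation, which is justified by a theorem on monotone operators. We know of no other proof of this inequality; in particular, [8] quotes the linearized results from [7]. The thesis [6] was not available to us for comparison.

The main contribution of this paper is to replace those steps by a single identity, equation (8) below. It is obtained by subtracting two finite sums before any supremum is taken, and it holds for arbitrary model functions and any positive-definite weight. We also prove that the RIE is finite for *every* model in the stable class, whereas [7] shows this for one specially chosen model.

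The algebra in (8) is the completion of squares used throughout [4], [5], [7]. A related cancellation of quadratic terms appears in the stability argument for linear models in [9, Sec. IV]. The remaining steps in the proof of the main theorem are short, and we keep the arguments of [7] for them. Every step is proved below.

## II. Problem Setup & Preliminaries

A prime denotes transposition, and $|v|_Q^2=v'Qv$. Throughout, $P$ is a symmetric positive-definite $n\times n$ matrix. We consider models

$$e(x_{t+1})=f(x_t,u_t),\qquad y_t=g(x_t,u_t),\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. As in [7], the functions $e,f,g$ are selected from finite-dimensional spaces of continuously differentiable functions, each containing the linear maps. We write $\theta=(e,f,g)$.

The data are arbitrary sequences $\tilde u_t,\tilde y_t,\tilde x_t$ for $0\le t\le T$, where $\tilde x$ is a surrogate for the state. The equation errors are

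$$\epsilon_t=e(\tilde x_{t+1})-f(\tilde x_t,\tilde u_t),\qquad \eta_t=\tilde y_t-g(\tilde x_t,\tilde u_t).$$

To define $\epsilon_T$, one may either supply a further sample $\tilde x_{T+1}$ or set $\epsilon_T=0$. Our theorems hold under both conventions.

The simulation error is

$$J_{se}(\theta)=\sum_{t=0}^T|g(x_t,\tilde u_t)-\tilde y_t|^2,$$

where $x$ solves (1) with input $\tilde u$ and $x_0=\tilde x_0$.

## III. Convex Parameterization of Stable Models

Fix a margin $\mu>0$, and let

$$\begin{aligned}S(a,b,u)={}&|f(a,u)-f(b,u)|_{P^{-1}}^2+|g(a,u)-g(b,u)|^2\\&+|a-b|_P^2-2(a-b)'(e(a)-e(b)).\end{aligned}$$

**Definition 1.** The pair $(\theta,P)$ is *feasible* if

$$S(a,b,u)\le-\mu|a-b|^2\quad\text{for all }a,b,u.\tag{2}$$

The class $\hat{\mathcal M}$ consists of the models that are feasible with some $P$.

This is the model class of [7]. The following theorem [7, Th. 1] is needed only to ensure that $J_{se}$ is defined. We prove it by the elementary argument of [4, Th. 4].

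**Theorem 1.** *If $(\theta,P)$ is feasible, then $e$ is a bijection of $\mathbb R^n$ and its Jacobian $E(x)$ is nonsingular everywhere.*

*Proof.* The first three terms of $S$ are nonnegative, so (2) and the Cauchy–Schwarz inequality give $|e(a)-e(b)|\ge\frac\mu2|a-b|$. Hence $e$ is injective, $E(x)$ is nonsingular, and for each $v$ the function $|e(x)-v|^2$ tends to infinity with $|x|$. At a minimizer of this function, $E(x)'(e(x)-v)=0$, so $e(x)=v$. ∎

## IV. Convex Upper Bounds for Simulation Error

For a sequence $x=(x_0,\dots,x_T)$ and a vector $\xi\in\mathbb R^n$, put

$$L(x)=\sum_{t=0}^T|g(x_t,\tilde u_t)-\tilde y_t|^2-2\sum_{t=0}^{T-1}(x_{t+1}-\tilde x_{t+1})'\big(e(x_{t+1})-f(x_t,\tilde u_t)\big),\tag{3}$$

$$\begin{aligned}\Phi_t(\xi)={}&|f(\xi,\tilde u_t)-f(\tilde x_t,\tilde u_t)-\epsilon_t|_{P^{-1}}^2+|g(\xi,\tilde u_t)-\tilde y_t|^2\\&+|\xi-\tilde x_t|_P^2-2(\xi-\tilde x_t)'(e(\xi)-e(\tilde x_t)).\end{aligned}\tag{4}$$

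The Lagrangian bound and the RIE of [7] are

$$\hat J_L(\theta)=\sup_{x:\,x_0=\tilde x_0}L(x),\qquad \hat J_V(\theta,P)=\sum_{t=0}^T\sup_{\xi}\Phi_t(\xi).\tag{5}$$

A star denotes the infimum over feasible pairs. This is the meaning that "min" must have in [7], since the infimum need not be attained (Section VI).

**Definition 2.** The data are in the *range* of $\hat{\mathcal M}$ if some model in $\hat{\mathcal M}$ has $\epsilon_t=\eta_t=0$ for $0\le t\le T$.

We can now state and prove the main theorem of [7].

**Theorem 2.** *For any data, the following hold.*

*(a) Every feasible pair satisfies $J_{se}(\theta)\le\hat J_L(\theta)\le\hat J_V(\theta,P)$. The second inequality holds for arbitrary functions $e,f,g$ and any $P>0$.*

*(b) $\hat J_V^\star<\infty$.*

*(c) If the data are in the range of $\hat{\mathcal M}$, then $J_{se}^\star=\hat J_L^\star=\hat J_V^\star=0$, and these values are attained.*

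*Proof.* (a) On the simulated trajectory the second sum in (3) vanishes, so $J_{se}\le\hat J_L$.

Now take any sequence $x$ with $x_0=\tilde x_0$. Let $Y$ be the first sum in (3), and for $0\le t\le T$ put

$$d_t=x_t-\tilde x_t,\qquad w_t=e(x_t)-e(\tilde x_t),\qquad r_t=f(x_t,\tilde u_t)-f(\tilde x_t,\tilde u_t)-\epsilon_t .$$

Then $e(x_{t+1})-f(x_t,\tilde u_t)=w_{t+1}-r_t$ for $t<T$. Set $d_{T+1}=0$. Since also $d_0=0$, shifting indices in (3) and (4) gives

$$L(x)=Y+\sum_{t=0}^T\big(2d_{t+1}'r_t-2d_t'w_t\big),\tag{6}$$

$$\sum_{t=0}^T\Phi_t(x_t)=Y+\sum_{t=0}^T\big(|r_t|_{P^{-1}}^2+|d_{t+1}|_P^2-2d_t'w_t\big).\tag{7}$$

Subtracting,

$$\boxed{\ \sum_{t=0}^T\Phi_t(x_t)-L(x)=\sum_{t=0}^T|r_t-Pd_{t+1}|_{P^{-1}}^2\ }\tag{8}$$

Hence $L(x)\le\sum_t\Phi_t(x_t)\le\hat J_V$, and so $\hat J_L\le\hat J_V$.

(b) The choice $e(x)=\frac{1+\mu}2x$, $f=0$, $g=0$, $P=I$ satisfies (2) with equality. It gives $\Phi_t(\xi)=|\epsilon_t|^2+|\tilde y_t|^2-\mu|\xi-\tilde x_t|^2$, which is bounded above.

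(c) For a feasible pair with zero equation errors, $\Phi_t(\xi)=S(\xi,\tilde x_t,\tilde u_t)\le0$, so $\hat J_V\le0$. By (a) and $J_{se}\ge0$, all three costs vanish at this pair and are nonnegative at every other feasible pair. ∎

This completes the proof of [7, Th. 4]. The rest of the paper contains extensions.

**Remark 1.** If $x_0$ is left free, the right side of (8) acquires the term $|d_0|_P^2-2d_0'w_0$. Adding this term to $L$ therefore preserves $\hat J_L\le\hat J_V$, which covers the variant with unknown initial state in [7, footnote 2].

Incremental $\ell^2$ stability [7, Th. 2] follows as well. Let $x$ and $\tilde x$ be two trajectories of a feasible model with the same input, and use the second as data. Then $L(x)=\sum_t|y_t-\tilde y_t|^2$ and $\Phi_t(x_t)\le-\mu|d_t|^2$, so for every $T$,

$$\sum_{t=0}^T\big(|y_t-\tilde y_t|^2+\mu|x_t-\tilde x_t|^2\big)\le 2d_0'w_0-|d_0|_P^2 .$$

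The proof of (b), like the one in [7], uses a model with $f=g=0$. Such a model may be unavailable if the output map is prescribed or if $e,f,g$ share parameters. The next theorem shows that (b) holds for any nonempty set of feasible pairs.

**Theorem 3.** *For any data and every feasible pair, $\hat J_V(\theta,P)<\infty$. More precisely, if $M_t$ is the maximum of $\Phi_t$ on the closed unit ball about $\tilde x_t$, then*

$$\sup_\xi\Phi_t(\xi)\le\frac{(M_t+\mu)^2}{4\mu}.$$

*Proof.* Inside the ball the bound holds because $(M_t-\mu)^2\ge0$. Otherwise write $\xi=\tilde x_t+d$ with $|d|>1$, and put $s=1/|d|$ and $v=\tilde x_t+sd$. We claim that

$$\Phi_t(\xi)\le\frac{S(\xi,v,\tilde u_t)}{1-s}+\frac{\Phi_t(v)}{s}.\tag{9}$$

For the terms in $f$ and $g$, this is the convexity inequality

$$|\alpha+\beta|_Q^2\le\frac{|\alpha|_Q^2}{1-s}+\frac{|\beta|_Q^2}{s},$$

with $Q=P^{-1}$ or $I$ and with $\alpha$ the increment from $v$ to $\xi$. The other terms on the right of (9) sum to

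$$(1-s)|d|_P^2-2d'(e(\xi)-e(v))+s|d|_P^2-2d'(e(v)-e(\tilde x_t)),$$

which equals the second line of (4). This proves (9). Applying (2) and $\Phi_t(v)\le M_t$,

$$\Phi_t(\xi)\le-\mu(1-s)|d|^2+M_t|d|=(M_t+\mu)|d|-\mu|d|^2\le\frac{(M_t+\mu)^2}{4\mu}.\qquad∎$$

## V. Contracting Models and Linearized Simulation Error

### A. The Contraction Condition

Let $E,F,G$ be the Jacobians of $e,f,g$ with respect to the state. A second model class is defined in [7] by the condition

$$R(x,u):=F'P^{-1}F+G'G+P-E-E'\le-\mu I\quad\text{for all }x,u.\tag{10}$$

The two classes coincide. The proof is the standard integration along a segment, which [7] applies to $e$ alone.

**Theorem 4.** *For continuously differentiable $e,f,g$ and the same $P$ and $\mu$, conditions (2) and (10) are equivalent.*

*Proof.* Put $a=b+s\Delta$ in (2), divide by $s^2$, and let $s\to0$. This gives (10).

Conversely, let $\Delta=a-b$, and write the increments of $e,f,g$ as integrals of their derivatives along the segment from $b$ to $a$. Jensen's inequality, applied to the terms in $f$ and $g$, gives

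$$S(a,b,u)\le\int_0^1\Delta'R(b+s\Delta,u)\Delta\,ds\le-\mu|\Delta|^2.\qquad∎$$

The well-posedness and stability assertions of [7, Th. 5] thus follow from Theorem 1 and Remark 1.

### B. Bounds for Linearized Simulation Error

Let $E_t,F_t,G_t$ be the Jacobians evaluated at $(\tilde x_t,\tilde u_t)$. The linearized simulation error is $J^0=\sum_{t=0}^T|G_t\Delta_t+\eta_t|^2$, where

$$\Delta_0=0,\qquad E_{t+1}\Delta_{t+1}=F_t\Delta_t+\epsilon_t.\tag{11}$$

Its bounds are $\hat J_L^0=\sup_{\Delta:\,\Delta_0=0}L^0(\Delta)$ and $\hat J_V^0=\sum_{t=0}^T\sup_\delta\Phi_t^0(\delta)$, with

$$L^0(\Delta)=\sum_{t=0}^T|G_t\Delta_t+\eta_t|^2-2\sum_{t=0}^{T-1}\Delta_{t+1}'(E_{t+1}\Delta_{t+1}-F_t\Delta_t-\epsilon_t),$$

$$\Phi_t^0(\delta)=|F_t\delta+\epsilon_t|_{P^{-1}}^2+|G_t\delta+\eta_t|^2+|\delta|_P^2-2\delta'E_t\delta .$$

The following is [7, Th. 6].

**Theorem 5.** *For any data and every pair satisfying (10), $J^0\le\hat J_L^0\le\hat J_V^0<\infty$. If the data are in the range of $\hat{\mathcal M}$, all three optimal values are zero.*

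*Proof.* By Theorems 4 and 1, the recursion (11) has a unique solution. There $L^0=J^0$, which gives the first inequality.

Equations (6)–(8) hold for $L^0$ and $\Phi^0_t$ with $d_t=\Delta_t$, $w_t=E_t\Delta_t$, $r_t=F_t\Delta_t+\epsilon_t$ and $Y=\sum_t|G_t\Delta_t+\eta_t|^2$. This gives the second inequality.

Finally, $\Phi_t^0$ is a quadratic polynomial with leading part $\delta'R(\tilde x_t,\tilde u_t)\delta\le-\mu|\delta|^2$, so it is bounded above. When $\epsilon_t=\eta_t=0$ it equals its leading part, and its supremum is zero. ∎

## VI. Example and Discussion

We close by showing that Theorem 2(b) cannot be strengthened to the existence of a minimizer. Consider the scalar linear models

$$e=Ex,\qquad f=Fx+Bu,\qquad g=Cx+Du,$$

with data $\tilde u_t=\tilde y_t=0$ and $\tilde x_t=1$, including $\tilde x_{T+1}=1$. Every $\epsilon_t$ equals $\epsilon=E-F$, and (2) becomes

$$\frac{(F-P)^2}{P}+C^2+\mu\le2\epsilon .$$

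Thus $\epsilon\ge\mu/2$, and equality forces $F=P$. It follows that every feasible pair has

$$\Phi_t(\tfrac12)=\frac{(F-P+2\epsilon)^2}{4P}+\frac{C^2}4+\frac\epsilon2>\frac\mu4 .$$

On the other hand, the feasible choice $F=P$, $E=P+\mu/2$, $B=C=D=0$ gives

$$\Phi_t(1+d)=\frac{\mu^2}{4P}-\mu d-\mu d^2,\qquad \sup_\xi\Phi_t(\xi)=\frac\mu4+\frac{\mu^2}{4P}.$$

Letting $P\to\infty$ shows that $\hat J_V^\star=(T+1)\mu/4$, and no feasible pair attains this value.

The proofs above also separate the roles of the hypotheses. The ordering of the two bounds is purely algebraic, and invertibility of $e$ serves only to define the simulation. The stability constraint is what makes the bounds finite, and what makes them vanish on exact data.

## References

Theorem and section numbers refer to the arXiv versions.

[1] L. Ljung, "Perspectives on system identification," *Annual Reviews in Control*, vol. 34, no. 1, pp. 1–12, 2010.

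[2] A. Megretski, "Convex optimization in robust identification of nonlinear feedback," in *Proc. IEEE Conf. Decision and Control*, 2008, pp. 1370–1374.

[3] B. Bond, Z. Mahmood, Y. Li, R. Sredojevic, A. Megretski, V. Stojanovic, Y. Avniel, and L. Daniel, "Compact modeling of nonlinear analog circuits using system identification via semidefinite programming and incremental stability certification," *IEEE Trans. Computer-Aided Design of Integrated Circuits and Systems*, vol. 29, no. 8, pp. 1149–1162, 2010.

[4] M. M. Tobenkin, I. R. Manchester, J. Wang, A. Megretski, and R. Tedrake, "Convex optimization in identification of stable non-linear state space models," in *Proc. IEEE Conf. Decision and Control*, 2010, pp. 7232–7237. arXiv:1009.1670.

[5] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Stable nonlinear identification from noisy repeated experiments via convex optimization," in *Proc. American Control Conf.*, 2013, pp. 3936–3941. arXiv:1303.4175.

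[6] M. M. Tobenkin, "Robustness analysis for identification and control of nonlinear systems," Ph.D. dissertation, Massachusetts Institute of Technology, 2014.

[7] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," *IEEE Trans. Automatic Control*, vol. 62, no. 7, pp. 3679–3686, 2017. arXiv:1701.06652.

[8] J. Umenberger and I. R. Manchester, "Specialized interior-point algorithm for stable nonlinear system identification," *IEEE Trans. Automatic Control*, vol. 64, no. 6, pp. 2442–2456, 2019. arXiv:1803.01066.

[9] I. R. Manchester, M. Revay, and R. Wang, "Contraction-based methods for stable identification and robust machine learning: a tutorial," arXiv:2110.00207, 2021.
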